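# Barriers meet VCG: Learning Dynamic Mechanisms Offline When Agents Best Respond

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic VCG mechanism learned from offline data is only approximately truthful, yet its welfare is analyzed as if agents reported truthfully. We ask what happens when agents take the small gains on offer. For pessimistic VCG the damage need not vanish. In a fixed two-step MDP with full coverage, the learned mechanism has a strict Bayes–Nash equilibrium with constant welfare loss, with probability tending to one as the number $K$ of trajectories grows.

We repair this by regularizing VCG with an entropic barrier. We allow general value function approximation, assume finite-dimensional rewards, and require coverage of the optimal policy only. The welfare loss is $O(K^{-1/4})$ when agents best respond to arbitrary beliefs, $O(K^{-3/8})$ in every Bayes–Nash equilibrium, and $O(K^{-1/2})$ in every complete-information equilibrium. We prove that no choice of regularizer improves any of the three exponents.

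## 1 Introduction

The Vickrey–Clarke–Groves (VCG) mechanism is efficient because truthful reporting is a dominant strategy. In a dynamic environment this argument needs the transition kernel, which converts reported rewards into values of policies. Lyu et al. (2022) replace the kernel with an offline data set. They prove that an agent gains little by lying to the learned mechanism, and that welfare is nearly optimal if nobody lies.

These two statements do not combine, because a small gain can require a large lie. Suppose that an early action has no effect on whether a later project becomes available, but the data show a small spurious effect. Reports about the project then distort the early decision. An agent who does not expect to be pivotal for the project can strictly prefer to report that it is worthless to her. If everybody does so, nobody is pivotal, and a valuable project is not built.

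We therefore ask: *at what rate can welfare be learned offline when agents best respond to the learned mechanism?*

**Related Works.** Work on learning VCG mechanisms proves approximate truthfulness and then bounds welfare under truthful reports. This is the approach for bandits (Kandasamy et al., 2023), online RL (Qiu et al., 2022; Leon and Etesami, 2025), and offline RL (Lyu et al., 2022). Dughmi et al. (2017) obtain exact incentive compatibility in expectation over a random number of fresh samples, which does not cover agents who have seen the data. Babaioff et al. (2013) show that truthfulness for every realization of the data forces multi-parameter ad auctions to be essentially trivial.

Nissim et al. (2012) raised the objection that approximate truthfulness does not prevent large lies, in the context of differential privacy. Their remedy is to mix in a strictly truthful mechanism; see also Fiat et al. (2013). Abreu and Matsushima (1992) combine small lotteries with iterated dominance. Meyer-ter-Vehn and Morris (2011) show that robust implementation can survive small misspecification. Dütting et al. (2016) study VCG position auctions run with inaccurate click-through rates. We are not aware of earlier equilibrium welfare rates for mechanisms learned offline.

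Our sampling rule is the exponential mechanism of McSherry and Talwar (2007), with the prices of Huang and Kannan (2012). We run it over a convex body, so that its regularizer is the entropic barrier of Bubeck and Eldan (2015). Our estimation step uses the version spaces of Xie et al. (2021).

**Our Contributions.** We first show that pessimistic VCG can have a strict equilibrium whose welfare loss does not vanish. We then give a mechanism whose loss vanishes for all best-responding behavior, at a rate that depends on what agents know.

| Agents' behavior | Welfare loss |
|---|---|
| Best responses to arbitrary beliefs | $\Theta(K^{-1/4})$ |
| Any Bayes–Nash equilibrium, any prior | $\Theta(K^{-3/8})$ |
| Any equilibrium under complete information | $\Theta(K^{-1/2})$ |

The lower bounds hold for VCG on a fitted model with an arbitrary data-dependent regularizer. The last rate is the one attainable with truthful agents.

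**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathrm{KL}$ for relative entropy, and $\partial\Phi$ for the subdifferential of a convex function $\Phi$.

## 2 Background and Preliminaries

**Episodic MDP.** The MDP has finite state and action spaces, horizon $H$, initial state $s_0$, and an unknown transition kernel. Rewards are linear in known features $\phi_h:\mathcal S\times\mathcal A\to[0,1]^d$. The kernel need not be linear. For a policy or a mixture of policies $\pi$, let
$$x(\pi)=\mathbb E_\pi\sum_{h=1}^H\phi_h(s_h,a_h)\in[0,H]^d .$$
The reward $\langle\theta,\phi\rangle$ then has value $\langle\theta,x(\pi)\rangle$.

**Dynamic Mechanism.** Agent $i\in[n]$ has a type $\theta_i$ in a compact set $\Theta\subseteq\{\theta\ge0:\|\theta\|_1\le1\}$. The seller's reward has a parameter $\theta_0$ with $\|\theta_0\|_1\le R-n$. It enters the mechanism truthfully, and agents need not observe it.

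The data and the learned mechanism are public. Each agent submits a report $b_i\in\Theta$, and the seller runs a policy $\pi$ and charges prices $p_i$. Agent $i$'s utility is $\langle\theta_i,x(\pi)\rangle-p_i$. We write
$$\bar\theta=\sum_{i=0}^n\theta_i,\qquad y=\theta_0+\sum_{i=1}^nb_i,\qquad z_i=y-b_i,\qquad \ell_i=b_i-\theta_i ,$$
and call $\ell_i$ the *lie* of agent $i$.

### 2.1 Regularized VCG Mechanisms

**Definition 1.** A *regularized VCG mechanism* consists of estimates $\hat x(\pi)$, a convex function $\Phi:\mathbb R^d\to\mathbb R$, and a measurable rule $y\mapsto\pi_y$ such that $\hat x_y:=\hat x(\pi_y)\in\partial\Phi(y)$. It runs $\pi_y$ and charges
$$p_i=\langle b_i,\hat x_y\rangle-\Phi(y)+G_i(z_i),$$
where the pivot terms $G_i$ are arbitrary. All of these objects may depend on the data.

For example, let $\pi_y$ maximize $\langle y,\hat x(\pi)\rangle-\psi(\pi)$ for any report-independent penalty $\psi$, and let $\Phi(y)$ be the maximum. Then $p_i$ is the Groves price for the penalized welfare.

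Let $D(y',y)=\Phi(y')-\Phi(y)-\langle\hat x_y,y'-y\rangle\ge0$. Substituting the price, agent $i$'s utility is
$$U_i(b_i,z_i)=\Phi(z_i+\theta_i)-G_i(z_i)-D(z_i+\theta_i,y)+\langle\theta_i,x(\pi_y)-\hat x_y\rangle. \tag{1}$$
Without the last term, truthful reporting would be dominant. We consider three models of how agents respond to it.

1. *Arbitrary beliefs.* Each $b_i$ maximizes expected utility under some distribution of $(\theta_0,b_{-i})$, which need not be correct.
2. *Bayes–Nash equilibrium.* The parameters $\theta_0,\dots,\theta_n$ and any private signals are drawn from a common prior, possibly correlated and unknown to the mechanism. Each agent best responds given her information. Mixed strategies are allowed.
3. *Complete information.* The agents know $\theta_0,\dots,\theta_n$. Put $S_i^0=\Theta$. Let $S_i^{k+1}$ consist of those $b_i\in S_i^k$ that do at least as well as $\theta_i$ against some $b_{-i}\in\prod_{j\ne i}S_j^k$. By induction, every Nash or correlated equilibrium is supported on $\prod_iS_i^k$ for every $k$.

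**Performance Metrics.** The welfare loss of $\pi$ is $\mathrm{SubOpt}(\pi)=\max_{\pi'}\langle\bar\theta,x(\pi')-x(\pi)\rangle$. We compare prices with the VCG prices for the true types and kernel,
$$p_i^{\rm VCG}(\pi)=\max_{\pi'}\langle\bar\theta-\theta_i,x(\pi')-x(\pi)\rangle .$$

### 2.2 Offline Episodic RL with General Function Approximation

The data are $K$ independent trajectories of a behavior policy with state-action marginals $\mu_h$. We are given a finite class $\Pi$ of Markov policies and classes $\mathcal F_h$ of at most $N$ functions $\mathcal S\times\mathcal A\to[0,H]$, with $\mathcal F_{H+1}=\{0\}$. For $j\in[d]$, define
$$\mathcal T^{\pi,j}_hf(s,a)=\phi_{h}^j(s,a)+\mathbb E[f(s_{h+1},\pi_{h+1})\mid s,a],$$
where $f(s,\pi_{h+1})$ averages $f(s,\cdot)$ over $\pi_{h+1}(\cdot\mid s)$.

**Assumption 2 (Completeness).** $\mathcal T_h^{\pi,j}\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h$, $j$ and $\pi\in\Pi$.

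As in Lyu et al. (2022), the distribution shift coefficient $C^\pi$ is the smallest constant such that $\mathbb E_\pi[w^2]\le C^\pi\,\mathbb E_{\mu_h}[w^2]$ for all residuals $w=f_h-\mathcal T^{\pi,j}_hf_{h+1}$ of the class.

The designer picks a level $C$ such that $C^\pi\le C$ for at least one $\pi\in\Pi$. Let $\mathrm{SubOpt}_C$ be the welfare loss relative to the best such policy. It equals $\mathrm{SubOpt}$ whenever an optimal policy $\pi^*$ belongs to $\Pi$ and has $C^{\pi^*}\le C$.

## 3 Barrier VCG

### 3.1 Policy Evaluation

Fix $\pi$ and $j$. Let $\mathcal L_h(g,f)$ be the empirical mean of
$$\big(g(s_h,a_h)-\phi^j_h(s_h,a_h)-f(s_{h+1},\pi_{h+1})\big)^2.$$
Put
$$\iota=\log\frac{3HN^3|\Pi|}{\delta},\qquad\beta=H\sqrt{2\iota/K},\qquad\varepsilon=4H\beta\sqrt C .$$
The version space consists of all $(f_h)_h$ such that $\mathcal L_h(f_h,f_{h+1})\le\min_{g\in\mathcal F_h}\mathcal L_h(g,f_{h+1})+\beta^2$ for every $h$. The smallest and largest values of $f_1(s_0,\pi_1)$ over it are pessimistic and optimistic estimates of $x^j(\pi)$. Let $\hat x^j(\pi)$ be their midpoint. Let $\widehat\Pi$ contain the policies whose two estimates are within $2\varepsilon$ for every $j$.

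**Lemma 3.** Under Assumption 2, with probability at least $1-\delta$,
$$\{\pi\in\Pi:C^\pi\le C\}\subseteq\widehat\Pi\quad\text{and}\quad\|\hat x(\pi)-x(\pi)\|_\infty\le\varepsilon\ \text{ for all }\pi\in\widehat\Pi. \tag{2}$$

*Proof.* See Appendix D.

### 3.2 Allocation and Prices

Let $X\subseteq[0,H]^d$ be the convex hull of $\{\hat x(\pi):\pi\in\widehat\Pi\}$. Using a fixed triangulation, assign to each $\xi\in X$ a mixture $\pi[\xi]$ of policies in $\widehat\Pi$ whose estimates average to $\xi$. Let $\nu_0$ be the uniform distribution on $X$ within its affine hull. For a temperature $\tau>0$, define
$$\Phi(y)=\tau\log\int e^{\langle y,\xi\rangle/\tau}\,d\nu_0(\xi),\qquad d\nu_y(\xi)=e^{(\langle y,\xi\rangle-\Phi(y))/\tau}\,d\nu_0(\xi).$$

> **Algorithm 1 (Barrier VCG).**
> 1. Compute $\hat x$, $\widehat\Pi$ and $X$ from the data.
> 2. Collect the reports and form $y=\theta_0+\sum_ib_i$.
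> 3. Draw $\xi\sim\nu_y$ and run $\pi[\xi]$.
> 4. Charge agent $i$ the price $p_i=\tau\,\mathrm{KL}(\nu_y\|\nu_{z_i})$.

Let $\pi_y$ denote the resulting mixture. Then $\hat x_y=\nabla\Phi(y)$ is the mean of $\nu_y$, and
$$D(y',y)=\tau\,\mathrm{KL}(\nu_y\|\nu_{y'}). \tag{3}$$
Algorithm 1 is therefore a regularized VCG mechanism with $G_i=\Phi$.

## 4 Main Results

Both of our negative results use one small environment.

**The instance $\mathcal M_\alpha$.** Let $H=d=2$ and $n=3$. The seller first chooses $a\in\{0,1\}$. A project then becomes available with probability $q_a$, where $q_0=\frac12$ and $q_1=\frac12+\alpha$. If it is available, she builds it ($a'=1$) or does not ($a'=0$). Otherwise there is nothing to decide.

The two features indicate that $a=1$ and that the project is built. A policy is a joint law of $a$ and the planned action $a'$. For fitted probabilities $\hat q_0,\hat q_1$,
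$$x(\pi)=(\mathbb E_\pi a,\ \mathbb E_\pi[q_aa']),\qquad \hat x(\pi)=(\mathbb E_\pi a,\ \mathbb E_\pi[\hat q_aa']). \tag{4}$$
We take $\Theta=[0,\frac12]^2$ and $\theta_0\in[-10,10]^2$. The behavior policy is uniform, so every policy is covered.

**Theorem 4 (Pessimism does not suffice).** There is a fixed prior for $\mathcal M_0$ with the following property. Suppose that $\hat q_0\ne\hat q_1$ are both positive and that the penalty is a $\frac1{10}$-Lipschitz function of $\hat x(\pi)$. Then the penalized VCG mechanism has a strict Bayes–Nash equilibrium with $\mathbb E\,\mathrm{SubOpt}\ge\frac18$.

With probability tending to one as $K\to\infty$, this applies to VCG on the empirical model. It also applies to the mechanism of Lyu et al. (2022) with the tabular class and $\zeta_2=\mathtt{PES}$, when its pessimistic value is maximized exactly.

*Proof.* See Appendix B.

Exact VCG also has inefficient equilibria, but truthful reporting weakly dominates the reports used in them. In Theorem 4 each agent's lie is her unique best response.

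**Theorem 5 (Barrier VCG).** Let $\kappa=n\varepsilon/\tau$, and suppose that $\kappa\le\frac1{48}$ and $d\tau\le RH$. On the event (2), Algorithm 1 satisfies the following for all types, beliefs and priors simultaneously.

1. Under arbitrary beliefs,
$$\mathrm{SubOpt}_C\le2R\varepsilon+d\tau+36\,\kappa RH .$$
2. In every Bayes–Nash equilibrium,
$$\mathbb E\,\mathrm{SubOpt}_C\le2R\varepsilon+2d\tau+1152\,\kappa^3RH .$$
3. Under complete information, for every profile in $\prod_iS_i^k$,
$$\mathrm{SubOpt}_C\le2R\varepsilon+4d\tau+6\,(24\kappa)^knH .$$
In particular, the last term is absent in every Nash or correlated equilibrium.
4. Prices are nonnegative, a truthful agent has utility at least $-\varepsilon$, and no lie gains more than $\varepsilon^2/(2\tau)$.
5. In settings 1–3, with $k\ge1$, suppose that some optimal policy for $\bar\theta-\theta_i$ lies in $\Pi$ and has coefficient at most $C$. Then
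$$|p_i-p_i^{\rm VCG}(\pi_y)|\le2R\varepsilon+d\tau\log\frac{eRH}{d\tau}+36\,\kappa RH .$$

*Proof.* See Appendix A.

**Theorem 6 (Optimality of the exponents).** There is a universal $c_0>0$ with the following property. Consider any learner that outputs a regularized VCG mechanism with estimates (4), where $\hat q_0,\hat q_1$ are within $K^{-2/5}$ of the empirical frequencies. For all large $K$ and each statement below, there is an $\alpha$ such that the statement holds in $\mathcal M_\alpha$ with probability at least $\frac15$.

1. For some types and beliefs, best responses give $\mathrm{SubOpt}\ge c_0K^{-1/4}$.
2. For some prior, a Bayes–Nash equilibrium has $\mathbb E\,\mathrm{SubOpt}\ge c_0K^{-3/8}$.
3. For some types, a complete-information equilibrium has $\mathrm{SubOpt}\ge c_0K^{-1/2}$.

*Proof.* See Appendix C.

**Dependence on $K$.** Put $\bar\varepsilon=d\varepsilon/H=O(dH\sqrt{C\iota/K})$, and let $K$ be large. In the three settings, choose $\tau$ so that $48\kappa$ equals $\bar\varepsilon^{1/2}$, $\bar\varepsilon^{1/4}$ and $1$, respectively. Theorem 5 then gives losses
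$$O(RH\bar\varepsilon^{1/2}),\qquad O(RH\bar\varepsilon^{3/4}),\qquad O(RH\bar\varepsilon),$$
which match Theorem 6 in $K$. The first two choices also make the prices converge to the VCG prices. For the third we claim only the welfare rate.

**Dependence on $n$ and on coverage.** Relative to the welfare scale $RH$, the three losses do not grow with $n$. They require no coverage of the policies that misreports would make optimal. Theorem 5 uses the data only through (2), so any estimator with that property can replace the one in Section 3.1. With the empirical kernel on $\mathcal M_\alpha$, Algorithm 1 belongs to the class in Theorem 6.

**Comparison to related work.** Lyu et al. (2022) bound both the gain from lying and the welfare loss under truthful reports by $\tilde O(K^{-1/3})$. In our finite-dimensional model, the second choice of $\tau$ reduces the gain to $O(K^{-5/8})$. It also gives the smaller loss $O(K^{-3/8})$ in every Bayes–Nash equilibrium.

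## 5 Proof Sketch

A lie costs its author $\tau$ times the relative entropy by which it moves the allocation. By Pinsker's inequality, it earns at most about $\varepsilon$ times the square root of that quantity. A profitable lie therefore moves the allocation very little.

This does not yet make the lie small. Under a hard or soft maximum over policies, an alternative that trails by $g$ gets weight about $e^{-g/\tau}$ or less, so lying about it is almost free. Under the uniform base measure on $X$ it keeps weight about $\tau/g$. Lemma 8 shows that a profitable lie then changes each reported gap by only an $O(\varepsilon/\tau)$ *fraction of that gap*, up to a small additive term.

The three rates follow from this fact.

- Gaps are at most $RH$, so the lies add up to $O(\kappa RH)$.
- Under a common prior, the lies are large relative to the realized gaps only with probability of order $\kappa^2$. This gives $\kappa^3$.
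- Under complete information, small lies keep reported gaps close to true gaps, which in turn forces smaller lies about the good alternatives. Each round gains a factor $O(\kappa)$.

For the lower bound, the feature set of $\mathcal M_\alpha$ has two edges at an angle of about $\alpha$. To correct an estimation error of $K^{-1/2}$ on both edges with one report, an agent must lie by $\eta\approx K^{-1/2}/\alpha$. We show that a regularizer cannot deter this lie unless it gives up welfare of order $\alpha$. Balancing $\alpha$ against $\eta$ gives $K^{-1/4}$, and balancing it against $\eta^3$ gives $K^{-3/8}$.

## 6 Discussion

Asymptotic truthfulness does not guarantee that the equilibria of a learned mechanism are asymptotically efficient, even if only strict equilibria are considered. A barrier restores the guarantee at the best rates available to regularized VCG.

Our lower bounds concern that class of mechanisms. Some restriction is necessary, since classical VCG is exactly truthful if agents may report a value for every policy. The priors in Theorem 6 depend on the data and keep the seller's reward private. We have not optimized the dependence on $d$, adapted to an unknown $C$, or addressed computation for large policy classes.

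## A Proof of Theorem 5

We work on the event (2). Write $\lambda=\varepsilon/\tau=\kappa/n$ and $\chi_i=\mathrm{KL}(\nu_y\|\nu_{y-\ell_i})$.

**Lemma 7.** For every profile,
$$U_i(b_i,z_i)-U_i(\theta_i,z_i)\le\varepsilon\sqrt{2\chi_i}-\tau\chi_i\le\frac\tau2\,(2\lambda^2-\chi_i).$$

*Proof.* Let $\Delta(\xi)=\langle\theta_i,x(\pi[\xi])-\xi\rangle$, so that $|\Delta|\le\varepsilon$. By (1) and (3), the left side equals
$$-\tau\chi_i+\int\Delta\,d\nu_y-\int\Delta\,d\nu_{y-\ell_i}.$$
Pinsker's inequality gives the first bound, and the arithmetic–geometric mean inequality gives the second. ∎

**Lemma 8.** Fix $y,\ell\in\mathbb R^d$. For $\xi\in X$, let $g(\xi)=\langle y,\hat x_y-\xi\rangle$ be its reported gap. Then $g(\xi)\ge-d\tau$. Moreover, if $\chi=\mathrm{KL}(\nu_y\|\nu_{y-\ell})\le\frac14$, then
$$|\langle\ell,\xi-\hat x_y\rangle|\le4\sqrt\chi\,\big(g(\xi)+2d\tau\big)\qquad\text{for all }\xi\in X .$$

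*Proof.* For $t\in[0,1)$, the set $(1-t)X+t\xi$ lies in $X$. Restricting the integral that defines $\Phi$ to this set gives, for every $u\in\mathbb R^d$,
$$\Phi(u)\ge d\tau\log(1-t)+t\langle u,\xi\rangle+\Phi((1-t)u). \tag{5}$$
By convexity, $\Phi((1-t)u)\ge\Phi(y)+\langle\hat x_y,(1-t)u-y\rangle$. Hence
$$t\,\langle u,\xi-\hat x_y\rangle\le D(u,y)-d\tau\log(1-t). \tag{6}$$
Taking $u=y$ and $t\to0$ proves the first claim, which is due to Kalai and Vempala (2006).

The second claim is trivial if $\langle\ell,\cdot\rangle$ is constant on $X$, so assume that it is not. Let $f(t)=\mathrm{KL}(\nu_y\|\nu_{y+t\ell})$. This is the cumulant generating function of $Z=\langle\ell,\cdot-\hat x_y\rangle/\tau$ under $\nu_y$. Thus $f(0)=f'(0)=0$, and $f''(t)$ and $f'''(t)$ are the second and third central moments of $Z$ under $\nu_{y+t\ell}$.

Under each of these measures $Z$ is log-concave, being an affine image of a log-concave vector. Bubeck and Eldan (2015) prove that every centered log-concave real random variable $W$ satisfies $|\mathbb EW^3|\le2(\mathbb EW^2)^{3/2}$. Consequently $(f'')^{-1/2}$ is $1$-Lipschitz. With $\sigma^2=f''(0)$, integrating twice gives
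$$|t|\sigma-\log(1+|t|\sigma)\le f(t)\le-|t|\sigma-\log(1-|t|\sigma),$$
where the upper bound requires $|t|\sigma<1$.

The lower bound at $t=-1$ gives $\chi\ge\sigma^2/(2+2\sigma)$. Since $\chi\le\frac14$, we get $\sigma\le1$, and then $\sigma\le2\sqrt\chi$. The upper bound gives $D(u,y)\le\tau(\log2-\frac12)$ for $u=y\pm\ell/(2\sigma)$. Substituting these $u$ into (6) with $t=\frac12$,
$$-g(\xi)\pm\frac{\langle\ell,\xi-\hat x_y\rangle}{2\sigma}\le\tau(2\log2-1)+2d\tau\log2\le2d\tau .$$
Rearranging proves the claim. ∎

By (2), $\mathrm{SubOpt}_C\le2R\varepsilon+L$, where
$$L=\max_{\xi\in X}\langle\bar\theta,\xi-\hat x_y\rangle=\max_{\xi\in X}\Big\{-g(\xi)-\sum_i\langle\ell_i,\xi-\hat x_y\rangle\Big\}. \tag{7}$$
It remains to bound $L$ in each setting.

**Arbitrary Beliefs.** A best response does at least as well as the truth. By Lemma 7, $\mathbb E\chi_i\le2\lambda^2$ under the agent's belief. In particular, $\chi_i\le2\lambda^2$ for some value of $(\theta_0,b_{-i})$. Apply Lemma 8 at that value, where $4\sqrt{\chi_i}\le6\lambda$ and $g+2d\tau\le3RH$. The triangle inequality gives
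$$|\langle\ell_i,\xi-\xi'\rangle|\le36\lambda RH\qquad\text{for all }\xi,\xi'\in X. \tag{8}$$
This bound involves only $\ell_i$. Using it in (7) at the realized profile gives $L\le d\tau+36\kappa RH$.

**Bayes–Nash Equilibrium.** Each report is almost surely a best response to a conditional belief. Hence (8) holds almost surely, and $\mathbb E\chi_i\le2\lambda^2$ under the equilibrium distribution. Let $I=\{i:\chi_i>1/(16n^2)\}$. By Markov's inequality, $\mathbb E|I|\le32n^3\lambda^2$.

For $i\notin I$, Lemma 8 gives $|\langle\ell_i,\xi-\hat x_y\rangle|\le(g(\xi)+2d\tau)/n$. For $i\in I$ we use (8). Since $g+2d\tau\ge0$, equation (7) yields
$$L\le2d\tau+36\lambda RH\,|I| .$$
Taking expectations proves the second claim.

**Complete Information.** Let $\xi^*$ maximize $\langle\bar\theta,\cdot\rangle$ on $X$, and let $g_0(\xi)=\langle\bar\theta,\xi^*-\xi\rangle\ge0$. Then $L=g_0(\hat x_y)$. Call a lie $\ell$ *$m$-small* if
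$$|\langle\ell,\xi-\xi^*\rangle|\le\frac{g_0(\xi)+m}{4n}\qquad\text{for all }\xi\in X .$$
If all $n$ lies are $m$-small, then
$$g(\xi)=g_0(\xi)-L+\sum_i\langle\ell_i,\hat x_y-\xi\rangle\le\frac54g_0(\xi)-\frac34L+\frac m2. \tag{9}$$
Taking $\xi=\xi^*$ and using $g\ge-d\tau$ gives $L\le\frac43d\tau+\frac23m$.

Every lie is $m_0$-small with $m_0=8nH$. Suppose that all reports in all the sets $S_j^k$ have $m_k$-small lies, and let $b_i\in S_i^{k+1}$. By Lemma 7, some profile in $\prod_jS_j^k$ containing $b_i$ has $\chi_i\le2\lambda^2$. At that profile, Lemma 8 and (9) give
$$|\langle\ell_i,\xi-\xi^*\rangle|\le6\lambda\big(g(\xi)+g(\xi^*)+4d\tau\big)\le\frac{24\kappa}{4n}\Big(\frac54g_0(\xi)+m_k+4d\tau\Big).$$
As $30\kappa\le1$, the lie $\ell_i$ is $m_{k+1}$-small with $m_{k+1}=24\kappa(m_k+4d\tau)$. As $24\kappa\le\frac12$, induction gives $m_k\le8nH(24\kappa)^k+4d\tau$. This proves the third claim.

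**Individual Rationality and Truthfulness.** Prices are multiples of relative entropies and so are nonnegative. Since $\theta_i\ge0$ and $X\subseteq[0,H]^d$, we have $\Phi(z_i+\theta_i)\ge\Phi(z_i)$. By (1), a truthful agent has utility at least $-\varepsilon$. Maximizing the first bound of Lemma 7 over $\chi_i$ gives $\varepsilon^2/(2\tau)$.

**Prices.** Let $\Lambda=d\tau\log(eRH/(d\tau))$ and $M(u)=\max_{\xi\in X}\langle u,\xi\rangle$. For $\|u\|_1\le R$, apply (5) at a maximizer $\xi$, with $1-t=d\tau/(RH)$. Since $\Phi((1-t)u)\ge(1-t)(M(u)-RH)$, we obtain $M(u)-\Lambda\le\Phi(u)\le M(u)$. Now write
$$p_i=\big[\Phi(z_i)-\langle z_i,\hat x_y\rangle\big]-\big[\Phi(y)-\langle y,\hat x_y\rangle\big].$$
The second bracket equals $-\tau\,\mathrm{KL}(\nu_y\|\nu_0)$ and lies in $[-\Lambda,0]$. Hence $p_i$ is within $\Lambda$ of $\max_\xi\langle z_i,\xi-\hat x_y\rangle$.

The bound (8) holds in all three settings, so replacing $z_i$ with $\bar\theta-\theta_i$ changes this maximum by at most $36\kappa RH$. By (2) and the coverage hypothesis, the result is within $2R\varepsilon$ of $p_i^{\rm VCG}(\pi_y)$. ∎

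## B Proof of Theorem 4

In this appendix and the next, the three agents share a known type $\vartheta$, and the subscripts $1$ and $2$ on vectors denote coordinates. We drop the pivot terms, which do not affect incentives. Write $a_y=\mathbb E_{\pi_y}a$ and $a'_y=\mathbb E_{\pi_y}a'$.

For $\hat\alpha=\hat q_1-\hat q_0\neq0$, define the *corrected report* $b^\star$ and a constant $\rho$ by
$$b^\star=(\vartheta_1,\ \vartheta_2\,\alpha/\hat\alpha),\qquad\rho=\vartheta_2\,(q_0-\hat q_0\,\alpha/\hat\alpha).$$
By (4), $\langle\vartheta,x(\pi)\rangle=\langle b^\star,\hat x(\pi)\rangle+\rho\,\mathbb E_\pi a'$ for every $\pi$. Let $y$ be the total report when a given agent submits $b^\star$. The computation behind (1) gives
$$U(b^\star)-U(b^\star+v)=D(y,y+v)+\rho\,(a'_y-a'_{y+v}), \tag{10}$$
where
$$D(y,y+v)=\int_0^1\langle\hat x_{y+v}-\hat x_{y+tv},v\rangle\,dt. \tag{11}$$

**The Equilibrium.** Let $\alpha=0$ and $\vartheta=(\frac14,\frac12)$, so that $b^\star=(\frac14,0)$. Let the first coordinate of $\theta_0$ be uniform on $[-3,3]$. Independently, let its second coordinate be $2j-1$, where $j$ is a fair bit.

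Suppose that two agents report $b^\star$. Whatever the third reports, the total has second coordinate at most $-\frac12$ if $j=0$, and at least $1$ if $j=1$. The penalty is $\frac1{10}$-Lipschitz, so the maximizer lies on the lower edge of the fitted feature set if $j=0$ and on the upper edge if $j=1$. Thus $a'=j$ surely, and the last term of (10) vanishes.

On edge $j$ we have $\langle\hat x_y,v\rangle=u_ja_y+j\hat q_0v_2$, where $u_j=v_1+j\hat\alpha v_2$ and $|u_j|\le1$. Up to ties, which have probability zero, $a_y$ is a nondecreasing function of $T=y_1+j\hat\alpha y_2$. This function equals $0$ for $T<-\frac15$ and $1$ for $T>\frac15$.

When all agents report $b^\star$, the variable $T$ is uniform, given $j$, on an interval of length $6$ that contains $[-\frac65,\frac65]$. Therefore $\mathbb E[a_{y+v}-a_{y+tv}\mid j]=(1-t)u_j/6$. By (10) and (11),
$$\mathbb E[U(b^\star)-U(b^\star+v)]=\frac{v_1^2+(v_1+\hat\alpha v_2)^2}{24}.$$
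This is positive for $v\ne0$, so it is a strict equilibrium for all agents to report $b^\star$.

When $j=0$, the project is worth $\frac32-1=\frac12$, is available with probability $\frac12$, and is not built. The expected loss is at least $\frac18$.

**Application to Pessimistic VCG.** The empirical frequencies are positive and distinct with probability tending to one. The zero penalty gives VCG on the empirical model.

For the tabular class, let $e_h$ be the empirical Bellman residuals of a candidate function. Let $\hat d_h^\pi$ be the occupancy measures in the empirical model, and let $\hat\mu_h$ be the data frequencies. With regularization coefficient $\lambda_K\to\infty$, the pessimistic objective of Lyu et al. (2022) is
$$\langle y,\hat x(\pi)\rangle+\sum_{h,s,a}\big(\hat d_h^\pi e_h+\lambda_K\hat\mu_he_h^2\big)(s,a).$$
Its minimum over $e$ is $\langle y,\hat x(\pi)\rangle-\psi(\pi)$, where
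$$\psi(\pi)=\frac1{4\lambda_K}\sum_{h,s,a}\frac{\hat d_h^\pi(s,a)^2}{\hat\mu_h(s,a)}.$$
Here we take their reward bound $R_{\max}$ strictly above the rewards, so the range constraint on the class is inactive for large $K$.

In $\mathcal M_0$, the occupancy $\hat d^\pi$ is an affine function of $\hat x(\pi)$ with bounded coefficients. With probability tending to one, $\hat\mu$ is bounded away from zero. The Lipschitz constant of $\psi$ therefore tends to zero. With $\zeta_2=\mathtt{PES}$, their price is the Groves price for this penalty. ∎

## C Proof of Theorem 6

Throughout, $c>0$ is a sufficiently small universal constant, and $K$ is sufficiently large given $c$.

**Step 1: Estimation Error.** Take two values of $\alpha$ that are $o(1)$ and differ by $\frac12K^{-1/2}$. The two laws of the data have relative entropy at most $\frac12+o(1)$. By Pinsker's inequality, any test between them errs with probability at least $\frac14-o(1)$ under one of them.

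For agents of type zero, truthful reporting is dominant by (1). Take such agents, $\theta_0=(0,1)$ and $\alpha=\pm\frac14K^{-1/2}$. When the test "$a_y\ge\frac12$" errs, the loss is at least $|\alpha|/2$. This proves the third statement.

For the first statement put $\alpha_0=K^{-1/4}$, and for the second put $\alpha_0=K^{-3/8}$. By the same testing bound and Hoeffding's inequality, there is an $\alpha\in\{\alpha_0,\alpha_0+\frac12K^{-1/2}\}$ such that, with probability at least $\frac15$,
$$|\hat\alpha-\alpha|\ge\tfrac14K^{-1/2}\qquad\text{and}\qquad\max_a|\hat q_a-q_a|\le2K^{-2/5}=o(\alpha_0).$$
Fix such a data set, and note that $\hat\alpha=(1+o(1))\alpha_0$. For $\vartheta=(\frac14,\frac14)$ we have $b^\star=\vartheta+(0,\eta)$ with $\eta=\frac14(\alpha/\hat\alpha-1)$. Moreover,
$$\frac{K^{-1/2}}{20\alpha_0}\le|\eta|=o(1),\qquad|\rho|\le|\eta|,\qquad\hat\alpha\le25|\eta|. \tag{12}$$

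**Step 2: Reduction to Nearly Efficient Rules.** Suppose that for some $y\in[-10,10]^2$ the policy $\pi_y$ loses more than $c\alpha_0$ when $\bar\theta=y$. Then agents of type zero and $\theta_0=y$ prove the statement in question.

We may therefore assume the contrary. For all such $y$, the loss of $\pi_y$ in the *fitted* model is then at most $2c\hat\alpha$.

For $j\in\{0,1\}$, let $w_j(y)=y_1/\hat\alpha+jy_2$. Region $0$ is $\{y_2\le-1\}$ and region $1$ is $\{y_2\ge1\}$. In region $j$, the fitted loss of the pair $(a,a')$ is
$$\hat\alpha\,|w_j(y)|\,\big|a-\mathbf 1\{w_j(y)>0\}\big|+|y_2|\,\hat q_a\,|a'-j| .$$
Since $\hat q_a\ge\frac13$, it follows that in region $j$,
$$\big|a_y-\mathbf 1\{w_j(y)>0\}\big|\le\min\Big\{1,\frac{2c}{|w_j(y)|}\Big\},\qquad|a'_y-j|\le6c\hat\alpha. \tag{13}$$

**Step 3: A Belief That Forces a Lie.** Define the norm $\|v\|=\max\{|w_0(v)|,|w_1(v)|\}$, and note that $|v_2|\le2\|v\|$. Let
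$$B=\{b:\|b-b^\star\|\le|\eta|/10\}\subset\Theta .$$
Define a law $P$ for $\theta_0$ through $Y=\theta_0+3b^\star$, as follows. Draw a fair bit $j$. Given $j$, let $w_j(Y)$ and $Y_2-5(2j-1)$ be independent, each with density $(1-|s|)_+$.

**Lemma 9.** If two agents report in $B$, then for every report $b\in\Theta\setminus B$ of the third,
$$\mathbb E_P[U(b^\star)-U(b)]\ge\frac{\hat\alpha\eta^2}{1600}.$$

*Proof.* When the third agent reports $b^\star$, the total is $y=Y+o$ for a fixed vector $o$ with $\|o\|\le|\eta|/5$. Put
$$v=b-b^\star,\qquad u=\min\{\|v\|,\tfrac18\},\qquad v'=uv/\|v\| .$$
Condition on $j$. All totals considered below lie in region $j$ and in $[-10,10]^2$.

By convexity of $\Phi$, the function $t\mapsto D(y,y+tv)$ is nondecreasing for $t\ge0$. It therefore suffices to bound $D(y,y+v')$ from below. For any point $\tilde y$ of region $j$, equations (4) and (13) give
$$\langle\hat x_{\tilde y},v'\rangle=\hat\alpha\,w_j(v')\,\mathbf 1\{w_j(\tilde y)>0\}+j\hat q_0v'_2+r(\tilde y),$$
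$$|r(\tilde y)|\le\hat\alpha u\,\Big(\min\Big\{1,\frac{2c}{|w_j(\tilde y)|}\Big\}+12c\Big).$$
We compare the expectations of this expression at $\tilde y=y+v'$ and at $\tilde y=y+tv'$.

The density of $w_j(Y)$ is at least $\frac34$ on $[-\frac14,\frac14]$, and $\|o\|+u\le\frac14$. The first term therefore contributes at least $\frac34(1-t)\,\hat\alpha\,w_j(v')^2$. The second term cancels.

In the coordinates $(w_j,y_2)$, the densities of the two points are supported in the square $Q$ of side $4$ centered at $(0,5(2j-1))$. They differ pointwise by at most $3(1-t)u$. By dominated convergence, $\int_Q|r|\le\hat\alpha u/24$ once $c$ is small. The remainder therefore contributes at most $(1-t)\hat\alpha u^2/8$ in absolute value.

Integrating over $t$ as in (11) and averaging over $j$,
$$\mathbb E\,D(y,y+v)\ge\frac3{16}\hat\alpha u^2-\frac1{16}\hat\alpha u^2=\frac{\hat\alpha u^2}8 .$$

Given $j$, the laws of $y$ and $y+v$ have total variation distance at most $\min\{1,3\|v\|\}\le8u$. By (12) and (13), the last term of (10) has expectation at most $48c\hat\alpha|\eta|u$ in absolute value. Since $u\ge|\eta|/10$, this is at most $\hat\alpha u^2/16$ for small $c$. The total is at least $\hat\alpha u^2/16\ge\hat\alpha\eta^2/1600$. ∎

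**Step 4: A Scenario in Which the Lie Is Harmful.** Define a second law $P'$ for $\theta_0$. Under it, $\bar\theta=\theta_0+3\vartheta$ is uniform on the rectangle where $\bar\theta_1\in[-6,-5]$ and $\bar\theta_2/\eta\in[-1.1,-0.9]$.

Every $b\in B$ has $(b_2-\vartheta_2)/\eta\in[0.8,1.2]$. Suppose that two agents report in $B$ and the third reports in $B\cup\{\vartheta\}$. Then the total satisfies $y_1\le-4$, $|y_2|\le1$ and $y_2/\eta\ge\frac12$.

At such a total, the fitted optimum is $(a,a')=(0,\mathbf 1\{\eta>0\})$, and every other pair has fitted loss at least $|\eta|/6$. By Step 2 and (12),
$$\Pr_{\pi_y}\big[(a,a')\ne(0,\mathbf 1\{\eta>0\})\big]\le\frac{12c\hat\alpha}{|\eta|}\le\frac12. \tag{14}$$
The true coordinate $\bar\theta_2$ has the opposite sign to $\eta$, so this pair has true loss at least $0.45|\eta|$. Hence, when all agents report in $B$ and $\theta_0$ lies in the support of $P'$,
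$$\mathrm{SubOpt}\ge|\eta|/5. \tag{15}$$

Under both $P$ and $P'$, expected utilities are continuous in the report profile. Indeed, they integrate locally bounded measurable functions against translates of a compactly supported density.

Now let each agent believe that $\theta_0\sim P$ and that the others report $b^\star$. A best response exists, and by Lemma 9 every best response lies in $B$. Let the actual $\theta_0$ lie in the support of $P'$. With $\alpha_0=K^{-1/4}$, equations (12) and (15) give a loss of at least $K^{-1/4}/100$. This proves the first statement.

**Step 5: Equilibrium Under a Common Prior.** Let $\alpha_0=K^{-3/8}$ and $\theta_0\sim(1-\eta^2)P+\eta^2P'$. Suppose that two agents report in $B$, and let $z$ be the sum of their reports and $\theta_0$.

For $\theta_0$ in the support of $P'$ and any $b\in\Theta$, equation (1) gives
$$U(b)-U(b^\star)\le D(z+\vartheta,z+b^\star)+K^{-2/5}.$$
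By convexity and (14),
$$D(z+\vartheta,z+b^\star)\le\langle\hat x_{z+b^\star}-\hat x_{z+\vartheta},\ b^\star-\vartheta\rangle\le24c\hat\alpha .$$
So no report gains more than $25c\hat\alpha$ over $b^\star$ in this scenario. Together with Lemma 9, every $b\notin B$ satisfies
$$\mathbb E[U(b^\star)-U(b)]\ge\hat\alpha\eta^2\Big(\frac{1-\eta^2}{1600}-25c\Big)>0 .$$

A game with compact metric strategy sets and continuous payoffs has a mixed equilibrium (Glicksberg, 1952). Apply this to the game restricted to $B$. Since $b^\star\in B$ beats every report outside $B$, the result is also an equilibrium of the unrestricted game. By (12) and (15), its expected loss is at least
$$\eta^2\cdot\frac{|\eta|}5\ge\frac{K^{-3/8}}{40000}.$$
This proves the second statement. ∎

## D Concentration Analysis

*Proof of Lemma 3.* Let $\|\cdot\|_K$ and $\langle\cdot,\cdot\rangle_K$ be the empirical norm and inner product at step $h$. Fix $\pi\in\Pi$, $f\in\mathcal F_{h+1}$ and $w\in\mathcal F_h-\mathcal F_h$. Let $\zeta$ be $f(s_{h+1},\pi_{h+1})$ minus its conditional mean given $(s_h,a_h)$.

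Conditionally on the state-action pairs at step $h$, Hoeffding's inequality gives $|\langle w,\zeta\rangle_K|\le\beta\|w\|_K$ except with probability $2e^{-\iota}$. The multiplicative Chernoff bound for $w^2\in[0,H^2]$ gives
$$\|w\|_{L^2(\mu_h)}\le\max\{\sqrt2\|w\|_K,\,2\beta\}$$
except with probability $e^{-\iota}$. By a union bound, both statements hold for all $h,\pi,f,w$ with probability at least $1-\delta$.

For $g\in\mathcal F_h$, put $w=g-\mathcal T_h^{\pi,j}f$. By Assumption 2, $w\in\mathcal F_h-\mathcal F_h$, and
$$\mathcal L_h(g,f)-\mathcal L_h(\mathcal T_h^{\pi,j}f,f)=\|w\|_K^2-2\langle w,\zeta\rangle_K\ge\|w\|_K^2-2\beta\|w\|_K\ge-\beta^2 .$$
The true action-value function therefore belongs to the version space. So $x^j(\pi)$ lies between the two estimates, and their midpoint is $\varepsilon$-accurate whenever $\pi\in\widehat\Pi$.

The same display shows that every member of the version space has residuals with $\|w\|_K\le(1+\sqrt2)\beta$, and hence $\|w\|_{L^2(\mu_h)}\le4\beta$. Telescoping,
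$$|f_1(s_0,\pi_1)-x^j(\pi)|=\Big|\sum_h\mathbb E_\pi\big[f_h-\mathcal T_h^{\pi,j}f_{h+1}\big]\Big|\le4H\beta\sqrt{C^\pi}.$$
If $C^\pi\le C$, both estimates are within $\varepsilon$ of $x^j(\pi)$ for every $j$, so $\pi\in\widehat\Pi$. ∎
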